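# Subdifferential monotonicity with an unbounded coefficient and local γ-paraconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\gamma>1$. A lower semicontinuous function on a Banach space is known to be γ-paraconvex when its subdifferential is γ-monotone. We allow the monotonicity constant to grow as a positive nondecreasing function $\Phi$ of the norms of the subgradients. For the Clarke subdifferential, and for any subdifferential satisfying a fuzzy Fermat rule in norm, we prove that if $\int_1^\infty (t/\Phi(t))^{1/(\gamma-1)}\,dt=\infty$, then the function is Lipschitz and γ-paraconvex around every point near which it is bounded above. If the integral converges, this fails on every nonzero Banach space, even for a bounded uniformly continuous function. In particular, growth of order $t^\theta$ is allowed exactly when $\theta\le\gamma$.

**Keywords:** γ-paraconvex functions, subdifferentials, γ-monotonicity, Nagumo condition, Lipschitz estimates.

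## 1. Introduction

Following Rolewicz (1979), an extended real-valued function $f$ is called γ-paraconvex on a convex subset of a Banach space $X$ if, for some $C>0$,
$$f(\lambda x+(1-\lambda)u)\le\lambda f(x)+(1-\lambda)f(u)+C\|x-u\|^\gamma$$
for all $x,u$ in this set and all $\lambda\in[0,1]$. Jourani (1996, Theorem 7.1) proved that, for $\gamma>1$, a lower semicontinuous (lsc) function has this property on $X$ as soon as one of its presubdifferentials is γ-monotone, that is,
$$\langle x^*-u^*,u-x\rangle\le C\|x-u\|^\gamma,\qquad x^*\in\partial f(x),\ u^*\in\partial f(u).$$
This extends the convex case treated by Correa, Jofré and Thibault (1994). For other moduli, see Ngai and Penot (2008) and Daniilidis, Jules and Lassonde (2009).

Here we ask how fast $C$ may grow with the subgradients. Let $\Phi:[0,\infty)\to(0,\infty)$ be nondecreasing. We call $\partial f$ *$(\gamma,\Phi)$-monotone* on a set $O$ if
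$$\langle x^*-u^*,u-x\rangle\le\Phi\big(\max(\|x^*\|,\|u^*\|)\big)\,\|x-u\|^\gamma \tag{1}$$
for all $x,u\in O$, $x^*\in\partial f(x)$ and $u^*\in\partial f(u)$.

Linear growth of $\Phi$ has been studied extensively. For $\gamma=2$ it characterizes the primal lower nice functions (Poliquin, 1991; Levy, Poliquin and Thibault, 1995; Ivanov and Zlateva, 2004). Other exponents were treated by Kecis and Thibault (2015); see also Thibault (2023, Chapter 11). In Hilbert spaces and for $\gamma=2$, quadratic growth occurs in the theory of evolution equations of Degiovanni, Marino and Tosques (1985). To our knowledge, the largest growth that still forces local paraconvexity has not been determined, even in Euclidean spaces.

We show that, for locally bounded lsc functions, the exact condition is
$$\int_1^\infty\Big(\frac{t}{\Phi(t)}\Big)^{1/(\gamma-1)}dt=\infty. \tag{N}$$
For $\Phi(t)=C(1+t)^\theta$ it means $\theta\le\gamma$. For $\Phi(t)=C(1+t)^\gamma\log^\beta(e+t)$ it means $\beta\le\gamma-1$. When $\gamma=2$, it is the condition used by Nagumo (1937) to bound the derivative of a bounded solution of a second order differential equation.

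The results hold for the admissible subdifferentials of Definition 2.1, which include the Clarke subdifferential on any Banach space. First, we show that (1) and (N) imply a subgradient inequality of order γ for every lsc function (Theorem 3.1). Jourani's theorem follows by taking $\Phi$ constant. Second, we bound the subgradients on a ball in terms of the oscillation of $f$ on a larger ball (Theorem 4.1). Finally, we deduce that $f$ is Lipschitz and γ-paraconvex around every point near which it is bounded above, and we show that (N) is necessary for this (Theorem 5.1 and Corollary 5.1).

The second step is the main one. For a smooth function one would follow a path of steepest ascent, as in Nagumo's argument. For an lsc function, such a path may run into a point of infinite slope after an arbitrarily small gain in height. We exclude this by showing that each scale traversed by the path contributes either to its gain in height or to a fall of $f$ near the limit point. Condition (N) makes the sum of these contributions infinite.

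Throughout, $X$ is a real Banach space with dual $X^*$, $O\subset X$ is open, $\gamma>1$, $\Phi$ is as above, and $f:X\to\mathbb R\cup\{+\infty\}$ is lsc. We write $B(x,r)$ for the closed ball, $d(\cdot,S)$ for the distance to $S$, $t_+=\max(t,0)$, and
$$q=\frac1{\gamma-1},\qquad m(y,s)=\inf_{B(y,s)}f .$$
The Clarke subdifferential is denoted by $\partial_c f$. For an auxiliary convex function $g$, $\partial g$ is the subdifferential of convex analysis.

## 2. Some properties of $(\gamma,\Phi)$-monotone subdifferentials

The only calculus rule we need is a fuzzy Fermat rule.

DEFINITION 2.1 *A mapping $\partial f:X\rightrightarrows X^*$, with empty values outside $\operatorname{dom}f$, is an admissible subdifferential of $f$ if the following holds. Let $g:X\to\mathbb R$ be convex and Lipschitz on bounded sets, let $z\in\operatorname{dom}f$ be a local minimum of $f+g$, and let $\varepsilon>0$. Then there are $u,v\in B(z,\varepsilon)$, $u^*\in\partial f(u)$ and $v^*\in\partial g(v)$ with*
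$$|f(u)-f(z)|\le\varepsilon,\qquad\|u^*+v^*\|\le\varepsilon .$$

The Clarke subdifferential is admissible on every Banach space. So are the Fréchet and limiting subdifferentials on Asplund spaces, and the proximal subdifferential on Hilbert spaces (see Ioffe, 2012; Jules and Lassonde, 2014).

In Sections 2–4 we make the following assumption.

**(H)** *$\Phi$ satisfies (N), and $\partial f$ is an admissible subdifferential of $f$ which is $(\gamma,\Phi)$-monotone on $O$.*

The first lemma is a variant of Lemma 4 of Ivanov and Zlateva (2019).

LEMMA 2.1 *Let $U\subset X$ be closed and bounded, and let $g$ be as in Definition 2.1. Suppose that $\iota=\inf_U(f+g)$ is finite and smaller than the infimum of $f+g$ on the boundary of $U$. Then there are $u_n,v_n\in U$, $u_n^*\in\partial f(u_n)$ and $v_n^*\in\partial g(v_n)$ such that*
$$(f+g)(u_n)\to\iota,\qquad\|u_n-v_n\|\to0,\qquad\|u_n^*+v_n^*\|\to0 .$$
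*Moreover, $\liminf\|u_n-x\|>0$ for every $x$ with $(f+g)(x)>\iota$.*

**Proof.** The variational principle of Ekeland (1974) gives $z_n\in U$ which minimizes $f+g+\frac1n\|\cdot-z_n\|$ on $U$ and satisfies $(f+g)(z_n)\le\iota+\frac1n$. For large $n$, the point $z_n$ is interior to $U$. Apply Definition 2.1 to $g+\frac1n\|\cdot-z_n\|$, and then the sum rule of convex analysis. The last assertion follows from lower semicontinuity. ■

Next we rewrite (N) in terms of lengths.

LEMMA 2.2 *There are $\bar s>0$ and a nonincreasing function $\sigma:(0,\bar s]\to[1,\infty)$, depending only on γ and $\Phi$, such that*
$$\sigma(s)\le\frac1s,\qquad\Phi(30\sigma(s))\,(30s)^{\gamma-1}\le\frac{\sigma(s)}2,\qquad\int_0^{\bar s}\sigma(s)\,ds=\infty .$$

**Proof.** For integers $k\ge0$ put
$$a_k=\frac1{30}\Big(\frac{2^{k-1}}{\Phi(30\cdot2^k)}\Big)^q,\qquad\rho_k=\min(a_k,2^{-k}).$$
The integral of $(t/\Phi(t))^q$ over $[30\cdot2^k,60\cdot2^k]$ is at most $900\cdot120^q\,2^ka_k$. Hence $\sum2^ka_k=\infty$, and so $\sum2^k\rho_k=\sum\min(2^ka_k,1)=\infty$.

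Set $\bar s=\rho_0$ and $\sigma(s)=\max\{2^k:\rho_k\ge s\}$. The first two properties follow from the definition of $\rho_k$. Since $2\sigma(s)\ge\sum_{k:\,\rho_k\ge s}2^k$ and $\rho_k\to0$, we have
$$2\int_0^{\bar s}\sigma\ge\sum_k2^k\min(\rho_k,\rho_0)=\infty .$$
■

We fix this function σ. It tends to $\infty$ at $0$. By (1),
$$\langle x^*-u^*,u-x\rangle\le\tfrac12\sigma(s)\|u-x\| \tag{2}$$
whenever $x,u\in O$, $\|x-u\|\le30s$, and $x^*\in\partial f(x)$, $u^*\in\partial f(u)$ have norm at most $30\sigma(s)$.

DEFINITION 2.2 *A scale $s\in(0,\bar s]$ is flat at $y\in\operatorname{dom}f$ if $B(y,30s)\subset O$ and*
$$m(y,30s)>m(y,s)-s\sigma(s).$$

Both infima are then finite. The next lemma says that most scales are flat.

LEMMA 2.3 *Let $y\in\operatorname{dom}f$, $k>1$, $\tau>0$, and suppose that $f\ge f(y)-H$ on $B(y,k\tau)$. Then*
$$\int_0^\tau\frac{m(y,s)-m(y,ks)}{s}\,ds\le H\log k. \tag{3}$$
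*If moreover $k=30$, $\tau\le\bar s$ and $B(y,30\tau)\subset O$, then the integral of σ over the scales in $(0,\tau]$ that are not flat at $y$ is at most $4H$. In particular, there are then arbitrarily small flat scales at $y$.*

**Proof.** The integrand is nonnegative, and its integral over $[\delta,\tau]$ equals
$$\int_\delta^{k\delta}m(y,s)\frac{ds}s-\int_\tau^{k\tau}m(y,s)\frac{ds}s\le H\log k .$$
Let $\delta\to0$ to get (3). For $k=30$, the integrand is at least $\sigma(s)$ at each scale that is not flat, and $\log30<4$. The last assertion follows because σ is not integrable at $0$. ■

LEMMA 2.4 *Let $s$ be flat at $y$, and write $\sigma=\sigma(s)$.*

*i) There are $x\in B(y,2s)$ and $x^*\in\partial f(x)$ with $\|x^*\|\le\sigma$.*

*ii) If $x\in B(y,9s)$, $x^*\in\partial f(x)$ and $\|x^*\|\le5\sigma$, then*
$$f(v)\ge f(x)+\langle x^*,v-x\rangle-\sigma\|v-x\|,\qquad\forall v\in B(x,10s).$$

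**Proof.** Write $m=m(y,s)$.

i) Choose $\tau\in(0,\sigma)$ with $m(y,30s)>m-\tau s$. Take $U=B(y,2s)$ and $g=\tau(\|\cdot-y\|-s)_+$. Then $\iota\le m$, while $f+g\ge m(y,30s)+\tau s>m$ on the boundary of $U$. Lemma 2.1 gives subgradients with $\limsup\|u_n^*\|\le\tau<\sigma$.

ii) Take $U=B(x,20s)\subset B(y,30s)$ and $g=\psi-\langle x^*,\cdot-x\rangle$, where
$$\psi(v)=\sigma\|v-x\|+15\sigma(\|v-x\|-10s)_+ .$$
On $B(y,s)\subset B(x,10s)$ we have $g\le60\sigma s$, so $\iota\le m+60\sigma s$. On the boundary of $U$ we have $g\ge70\sigma s$, so $f+g\ge m+69\sigma s$. Thus Lemma 2.1 applies.

If the assertion fails, then $\iota<f(x)$, and therefore $\liminf\|u_n-x\|>0$. Since $x^*+v_n^*\in\partial\psi(v_n)$,
$$\|v_n^*\|\le21\sigma,\qquad\langle x^*+v_n^*,v_n-x\rangle\ge\psi(v_n)-\psi(x)\ge\sigma\|v_n-x\| .$$
Hence $\|u_n^*\|\le30\sigma$ for large $n$, and $\langle x^*-u_n^*,u_n-x\rangle\ge\sigma\|u_n-x\|-o(1)$. This contradicts (2). ■

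## 3. Subdifferentiability of order γ

In this section no upper bound on $f$ is needed. For linear growth of $\Phi$, inequalities of the following type are known from the works on primal lower nice functions and their extensions cited above. The penalization around a segment follows Ivanov and Zlateva (2019).

THEOREM 3.1 *Assume (H). For every $b\ge1$ there is $\Lambda\ge b$, depending only on $b$, γ and $\Phi$, with the following property. Let $x^*\in\partial f(x)$, $\|x^*\|\le b$ and $\|u-x\|\le b$. Suppose that*
$$U=\{v:\ d(v,[x,u])\le1/b\}\subset O\qquad\text{and}\qquad f\ge f(x)-b\ \text{ on }U .$$
*Then*
$$\langle x^*,u-x\rangle\le f(u)-f(x)+\frac{\Phi(\Lambda)}\gamma\|u-x\|^\gamma. \tag{4}$$

**Proof.** Put $h(v)=f(v)-f(x)-\langle x^*,v-x\rangle$.

*Step 1: a linear lower bound.* Choose $0<s_0<s_1\le\min(\bar s,\frac1{30b})$ with $\sigma(s_1)\ge b$ and $\int_{s_0}^{s_1}\sigma>4b$. By Lemma 2.3, some scale in $[s_0,s_1]$ is flat at $x$. Lemma 2.4 ii) then gives $h(v)\ge-\sigma(s_0)\|v-x\|$ on $B(x,s_0)$. On the rest of $U$ we use $h(v)\ge-b-b\|v-x\|$. Thus
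$$h(v)\ge-M\|v-x\|\quad\text{on }U,\qquad\text{where }M=\sigma(s_0)+b+b/s_0 .$$

*Step 2: the bound of order γ.* Set
$$t=b\big(M(b+1)+1\big),\qquad\Lambda=b+\gamma M+t+1 .$$
Fix $K>\Phi(\Lambda)/\gamma$ and let $\psi(v)=K\|v-x\|^\gamma+t\,d(v,[x,u])$. On the boundary of $U$ we have $h+\psi\ge-M(b+1)+t/b=1$.

Suppose that $\inf_U(h+\psi)<0$. Apply Lemma 2.1 with $g=\psi-\langle x^*,\cdot-x\rangle-f(x)$. Along a subsequence, $\|u_n-x\|\to\delta>0$. By Step 1, $K\delta^\gamma-M\delta<0$, that is, $K\delta^{\gamma-1}<M$.

We have $x^*+v_n^*\in\partial\psi(v_n)$, and $d(\cdot,[x,u])$ is minimal at $x$. The convex sum rule therefore gives
$$\|x^*+v_n^*\|\le\gamma K\|v_n-x\|^{\gamma-1}+t,\qquad\langle x^*+v_n^*,v_n-x\rangle\ge\gamma K\|v_n-x\|^\gamma .$$
So $\|u_n^*\|\le\Lambda$ for large $n$. Applying (1) to $(x,x^*)$ and $(u_n,u_n^*)$ and passing to the limit, we get $\gamma K\delta^\gamma\le\Phi(\Lambda)\delta^\gamma$. This contradicts the choice of $K$.

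Hence $h(u)+K\|u-x\|^\gamma\ge0$. Let $K$ decrease to $\Phi(\Lambda)/\gamma$. ■

An lsc function is bounded below on a neighbourhood of any compact set. So if $x^*\in\partial f(x)$ and $[x,u]\subset O$, the hypotheses hold for large $b$, and one $b$ serves for all $u$ near $x$. In particular, if $f$ is $L$-Lipschitz near $x\in O$, then (4) gives $\|x^*\|\le L$.

Constant functions $\Phi$ satisfy (N). For them we obtain the following.

COROLLARY 3.1 *Let $O$ be open and convex, and let an admissible subdifferential of $f$ be γ-monotone on $O$ with constant $C$. Then, for $x,y\in O$ and $\lambda\in(0,1)$,*
$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+\frac C\gamma\big(\lambda(1-\lambda)^\gamma+(1-\lambda)\lambda^\gamma\big)\|x-y\|^\gamma. \tag{5}$$

**Proof.** We may assume that $x,y\in\operatorname{dom}f$. Put $z=\lambda x+(1-\lambda)y$. Choose $\delta>0$ such that $U=\{v:d(v,[x,y])\le\delta\}$ lies in $O$ and $f$ is bounded below on $U$.

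For each integer $k\ge1$, Lemma 2.1 applies to $g=k\|\cdot-z\|+t\,d(\cdot,[x,y])$ when $t$ is large enough. We have
$$\langle v_n^*,z-v_n\rangle\le-g(v_n)\le-k\|v_n-z\| .$$
Taking $n$ large, we obtain $w_k\in U$ and $w_k^*\in\partial f(w_k)$ with $\langle w_k^*,z-w_k\rangle\ge k\|w_k-z\|-1/k$.

Apply (4) at $(w_k,w_k^*)$ to the points $x$ and $y$, and take the convex combination. This gives
$$f(w_k)+k\|w_k-z\|-\frac1k\le\lambda f(x)+(1-\lambda)f(y)+\frac C\gamma\big(\lambda\|x-w_k\|^\gamma+(1-\lambda)\|y-w_k\|^\gamma\big).$$
The right side is bounded, so $w_k\to z$. Lower semicontinuity gives (5). ■

REMARK 3.1 Let $\partial$ be a presubdifferential in the sense of Jourani (1996, Section 7). For $x\in\operatorname{dom}f$, take the weak-star sequential upper limit of $\partial f(u)$ as $u\to x$ and $f(u)\to f(x)$. The resulting mapping is admissible, by axioms ii), iii) and v) there. Since weak-star convergent sequences are bounded, it inherits γ-monotonicity with the same constant. Thus Corollary 3.1 recovers Theorem 7.1 of that paper.

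## 4. Boundedness of the subdifferential

In this section we assume, in addition to (H), that for some $a\in X$ and $R,H>0$,
$$B(a,4R)\subset O,\qquad f\text{ is finite on }B(a,4R),\qquad\sup_{B(a,4R)}f-\inf_{B(a,4R)}f\le H. \tag{6}$$
Put $\bar r=\min(\bar s,R/50)$. The ascent will be made of steps of the following kind.

DEFINITION 4.1 *Let $x\in B(a,3R)$ and $x^*\in\partial f(x)$. A number $r\in(0,\bar r]$ is a rise at $(x,x^*)$ if there is a point $y\in B(x,20r)$, called its centre, such that*
$$m(y,r)\ge f(x)+r\|x^*\|$$
*and $\|u^*\|\ge\|x^*\|/4$ for all $u\in B(y,r)$ and $u^*\in\partial f(u)$.*

LEMMA 4.1 *i) For every $b\ge1$ there is $\varepsilon(b)>0$ which is a rise at $(x,x^*)$ whenever $x\in B(a,3R)$, $x^*\in\partial f(x)$ and $1\le\|x^*\|\le b$.*

*ii) Let $s\le\bar r$ be flat at $y$. Let $x\in B(a,3R)\cap B(y,2s)$ and $x^*\in\partial f(x)$, with $\|x^*\|\le\sigma(s)$. If $f$ is not $4\sigma(s)$-Lipschitz on $B(y,3s)$, then $s$ is a rise at $(x,x^*)$.*

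**Proof.** i) We may assume that $b\ge\max(H,R,2/R)$. Then (4) holds for all $u\in B(x,R/2)$, with the number $\Lambda$ associated with $b$. Choose $r=\varepsilon(b)\in(0,\bar r]$ such that $\Phi(\Lambda)(21r)^\gamma\le r$.

Put $N=\|x^*\|$, choose a unit vector $e$ with $\langle x^*,e\rangle\ge N/2$, and let $y=x+20re$. For $u\in B(y,r)$,
$$\|u-x\|\le21r<R/2,\qquad\langle x^*,u-x\rangle\ge9Nr .$$
By (4), $f(u)\ge f(x)+9Nr-r\ge f(x)+Nr$. If some $u^*\in\partial f(u)$ had norm less than $N/4$, we would have
$$\langle x^*-u^*,u-x\rangle\ge9Nr-\tfrac{21}4Nr>r\ge\Phi(N)\|u-x\|^\gamma,$$
contrary to (1).

ii) Write $\sigma=\sigma(s)$ and $m=m(y,s)$, and note that $B(y,30s)\subset B(a,4R)$. Choose $z,v\in B(y,3s)$ with $f(v)+4\sigma\|v-z\|<f(z)$.

Take $g=4\sigma\|\cdot-z\|$ and $U=B(z,6s)\subset B(y,9s)$. The set $U$ contains $v$ and $B(y,s)$, so $\iota<f(z)$ and $\iota\le m+16\sigma s$. On its boundary, $f+g\ge m+23\sigma s$. In Lemma 2.1 we thus have $v_n\ne z$, and hence $\|v_n^*\|=4\sigma$, for large $n$. Consequently there are
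$$p\in B(y,9s),\quad p^*\in\partial f(p)\qquad\text{with}\qquad3\sigma<\|p^*\|\le5\sigma .$$

Choose a unit vector $e$ with $\langle p^*,e\rangle\ge3\sigma$, and put $y'=p+9se$. Then $\|y'-x\|\le20s$. For $u\in B(y',s)$ we have $\|u-p\|\le10s$ and $\langle p^*,u-p\rangle\ge22\sigma s$. Lemma 2.4 ii) at $(p,p^*)$ gives
$$f(u)\ge f(p)+12\sigma s\ge m+11\sigma s .$$
The same lemma at $(x,x^*)$, applied to the points of $B(y,s)\subset B(x,3s)$, gives $f(x)\le m+6\sigma s$. Hence $m(y',s)\ge f(x)+s\|x^*\|$.

Finally, let $u\in B(y',s)$ and $u^*\in\partial f(u)$. If $\|u^*\|\le\sigma$, then $\langle p^*-u^*,u-p\rangle\ge12\sigma s$, contrary to (2). So $\|u^*\|>\sigma\ge\|x^*\|$, and $s$ is a rise with centre $y'$. ■

We can now prove the basic estimate.

THEOREM 4.1 *Assume (H) and (6). There is a constant $L$, depending only on γ, $\Phi$, $R$ and $H$, such that $\|x^*\|\le L$ for all $x\in B(a,2R)$ and $x^*\in\partial f(x)$.*

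**Proof.** Put $N_*=\max(1,21H/R)$. Let $x_0\in B(a,2R)$ and $x_0^*\in\partial f(x_0)$, with $\|x_0^*\|\ge N_*$.

*Step 1: construction of an ascent.* Suppose that $x_j\in B(a,3R)$ and $x_j^*\in\partial f(x_j)$ have been chosen, and write $N_j=\|x_j^*\|$. If $N_j<N_*$, we stop. Otherwise we make three choices.

- By Lemma 4.1 i), rises at $(x_j,x_j^*)$ exist. Choose one, $r_j$, with centre $y_j$, such that every rise at $(x_j,x_j^*)$ is smaller than $2r_j$.
- We have $B(y_j,30\bar r)\subset B(a,4R)$. By Lemma 2.3, there are flat scales at $y_j$ in $(0,r_j/2]$. Choose one, $s_j$, such that all of them are smaller than $2s_j$.
- By Lemma 2.4 i), choose $x_{j+1}\in B(y_j,2s_j)$ and $x_{j+1}^*\in\partial f(x_{j+1})$ with $N_{j+1}\le\sigma(s_j)$.

Put $\ell_j=21r_j$. Since $x_{j+1}\in B(y_j,r_j)\subset B(a,4R)$,
$$\|x_{j+1}-x_j\|\le\ell_j,\qquad f(x_{j+1})\ge f(x_j)+N_jr_j,\qquad N_{j+1}\ge N_j/4. \tag{7}$$
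Summing the second inequality, we get
$$\sum_{i\le j}N_i\ell_i\le21H,\qquad\sum_{i\le j}\ell_i\le\frac{21H}{N_*}\le R. \tag{8}$$
Thus $x_{j+1}\in B(a,3R)$, and the construction can be continued.

*Step 2: the ascent stops.* Suppose that it does not. By (7) and (8), $x_j$ converges to some $y\in B(a,3R)$, and
$$\|x_j-y\|\le D_j:=\sum_{i\ge j}\ell_i\to0 .$$
If $N_j\le b$, then $r_j>\varepsilon(b)/2$. Since $r_j\to0$, it follows that $N_j\to\infty$. Moreover, $f(y_j)-f(x_j)\ge N_jr_j$ and $\|y_j-x_j\|\le20r_j$. Hence $f$ is not Lipschitz on any neighbourhood of $y$.

We first show that
$$s_j\le D_{j+1},\qquad\text{and therefore}\qquad\|y_j-y\|\le3D_{j+1}. \tag{9}$$
If $s_j>D_{j+1}$, then $\|y_j-y\|\le2s_j+D_{j+1}<3s_j$, so $f$ is not Lipschitz on $B(y_j,3s_j)$. By Lemma 4.1 ii), $s_j$ is a rise at $(x_{j+1},x_{j+1}^*)$. Then $s_j<2r_{j+1}<D_{j+1}$, a contradiction. This proves (9).

Let $t_0=\min(D_0,\bar r/130)$. For $t\in(0,t_0]$, let $j$ be the index with $D_{j+1}<t\le D_j$. We claim that
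$$\sigma(130t)\le N_j+\frac{m(y,t)-m(y,3900t)}t. \tag{10}$$

Suppose first that $r_j\le12t$, and put $s=130t$. Then
$$\|x_j-y\|\le21r_j+D_{j+1}\le253t\le2s .$$
Since $s>2r_j$, it is not a rise at $(x_j,x_j^*)$. By Lemma 4.1 ii), either $N_j>\sigma(s)$, or $s$ is not flat at $y$. In the latter case, $m(y,130t)-m(y,3900t)\ge130t\,\sigma(130t)$. Both alternatives give (10).

Suppose now that $r_j>12t$. By (9), $2s_j<6t<r_j/2$, so $6t$ is not flat at $y_j$. Also $\|y_j-y\|<3t$, so
$$B(y,t)\subset B(y_j,6t),\qquad B(y_j,180t)\subset B(y,3900t).$$
Therefore
$$m(y,t)-m(y,3900t)\ge m(y_j,6t)-m(y_j,180t)\ge6t\,\sigma(6t)\ge t\,\sigma(130t),$$
and (10) holds again.

The interval $(D_{j+1},D_j]$ has length $\ell_j$, and $B(y,3900t_0)\subset B(a,4R)$. Integrating (10) and using (8) and (3), we obtain
$$\int_0^{t_0}\sigma(130t)\,dt\le21H+H\log3900 .$$
This contradicts Lemma 2.2. Hence the ascent stops at some index $J\ge1$, with $N_J<N_*$.

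*Step 3: the bound on $N_0$.* Choose $0<t_1<t_2\le\bar r$, depending only on γ, $\Phi$, $R$ and $H$, such that
$$\sigma(t_2)\ge4N_*,\qquad\int_{t_1}^{t_2}\sigma>88H .$$
Suppose that $N_0>(21H+4)/t_1$. Put $T_j=\sum_{i<j}\ell_i$ for $1\le j\le J$. By (8), $T_1\le21H/N_0<t_1$.

Let $t\in[t_1,t_2]$ be flat at $x_0$. We have $4\sigma(t)\le4/t_1<N_0$. By the observation following Theorem 3.1, $f$ is not $4\sigma(t)$-Lipschitz on $B(x_0,3t)$.

Let $j\in\{1,\dots,J\}$ be the largest index with $T_j\le t$. Then $\|x_{j-1}-x_0\|\le t$. Also $2r_{j-1}<t$, so $t$ is not a rise at $(x_{j-1},x_{j-1}^*)$. Lemma 4.1 ii) forces $N_{j-1}>\sigma(t)$, and (7) gives
$$N_j>\sigma(t)/4\ge N_* .$$
Thus $j<J$, $t\in[T_j,T_{j+1})$ and $\sigma(t)<4N_j$.

By (8), the integral of σ over the scales in $[t_1,t_2]$ that are flat at $x_0$ is therefore at most $4\sum_{j<J}N_j\ell_j\le84H$. By Lemma 2.3, the other scales contribute at most $4H$. This contradicts the choice of $t_1$ and $t_2$. The theorem follows with $L=\max\big(N_*,(21H+4)/t_1\big)$. ■

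## 5. Subdifferential monotonicity and paraconvexity

The preceding results combine to give our main theorem.

THEOREM 5.1 *Let $X$ be a Banach space, let $\gamma>1$, and let $\Phi:[0,\infty)\to(0,\infty)$ be nondecreasing and satisfy (N). Let $f:X\to\mathbb R\cup\{+\infty\}$ be lsc, with an admissible subdifferential which is $(\gamma,\Phi)$-monotone on an open set $O$. If $f$ is bounded above near $a\in O$, then $f$ is Lipschitz and γ-paraconvex on a ball centred at $a$.*

*More precisely, suppose that (6) holds, and let $L=L(\gamma,\Phi,R,H)$ be the constant of Theorem 4.1. Then, on $B(a,R)$, the function $f$ is $(L+H/R)$-Lipschitz and satisfies (5) with $C=\Phi(L)$.*

**Proof.** By lower semicontinuity, $f$ is also bounded below near $a$, so (6) holds for some $R$ and $H$. By Theorem 4.1, $\partial f$ is γ-monotone with constant $\Phi(L)$ on the interior of $B(a,2R)$. Corollary 3.1 gives (5).

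Put $L'=L+H/R$, and suppose that $f(v)+L'\|v-z\|<f(z)$ for some $z,v\in B(a,R)$. Then $\|v-z\|<R$ by (6). Take $U=B(z,R)\subset B(a,2R)$ and $g=L'\|\cdot-z\|$. We have $\iota<f(z)$, while $f+g\ge f(z)$ on the boundary of $U$. Lemma 2.1 gives subgradients at points of $U$ whose norms tend to $L'>L$. This contradicts Theorem 4.1. ■

Condition (N) cannot be weakened.

PROPOSITION 5.1 *Let $X\ne\{0\}$, and suppose that (N) fails. Then there is a bounded uniformly continuous $f:X\to\mathbb R$ such that $\partial_cf$ is $(\gamma,\Phi)$-monotone on $X$, but $f$ is neither Lipschitz nor γ-paraconvex on any ball centred at $0$.*

**Proof.** For $M\ge0$ put
$$\alpha(M)=\frac{4^q}{\log2}\int_{M/2}^\infty\Big(\frac t{\Phi(t)}\Big)^q\frac{dt}t .$$
This function is finite, continuous and strictly decreasing, with limit $0$. Since (N) fails, Fubini's theorem gives $\int_0^\infty\alpha<\infty$. Restricting the integral to $[M/2,M]$ gives $\alpha(M)\ge(2M/\Phi(M))^q$.

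Let ω be the inverse of α on $(0,\alpha(0)]$, extended by $0$ beyond $\alpha(0)$. Then ω is continuous and nonincreasing, $\omega(0+)=\infty$, $\int_0^\infty\omega=\int_0^\infty\alpha<\infty$, and
$$2\omega(t)\le\Phi(\omega(t))\,t^{\gamma-1},\qquad\forall t>0. \tag{11}$$
Fix unit vectors $e^*\in X^*$ and $e\in X$ with $c=\langle e^*,e\rangle>0$. Define
$$w(t)=\int_0^t\omega,\qquad f(x)=-w(|\langle e^*,x\rangle|).$$
This function is bounded and uniformly continuous. We have $f(0)-f(\pm te)=w(ct)$, and $w(ct)/t\to\infty$ as $t\to0^+$. So $f$ is neither Lipschitz nor γ-paraconvex near $0$.

Let $x_0\in\ker e^*$ and $\varepsilon>0$. For any $x$ and $t>0$, one of the two vectors $h=\pm\varepsilon e$ satisfies
$$t^{-1}\big(f(x+th)-f(x)\big)\le-c\varepsilon\,\omega\big(|\langle e^*,x\rangle|+c\varepsilon t\big).$$
The right side tends to $-\infty$ as $x\to x_0$ and $t\to0^+$. Hence the upper subderivative satisfies $d^\uparrow f(x_0,0)=-\infty$, and $\partial_cf(x_0)=\emptyset$.

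On each of the two open half-spaces bounded by $\ker e^*$, the function $f$ is convex and $C^1$. So it remains to check (1) when $\langle e^*,x\rangle=-s<0<t=\langle e^*,u\rangle$. Here $x^*=\omega(s)e^*$ and $u^*=-\omega(t)e^*$, and the larger of their norms is $M=\omega(\min(s,t))$. By (11),
$$\langle x^*-u^*,u-x\rangle\le2M(s+t)\le\Phi(M)(s+t)^\gamma\le\Phi(M)\|u-x\|^\gamma .$$
■

REMARK 5.1 Theorem 3.1 also fails whenever (N) does. With the notation above, let $f(x)=-w(\langle e^*,x\rangle_+)$. Put $\partial f(x)=\{0\}$ on $\ker e^*$ and $\partial f(x)=\{f'(x)\}$ elsewhere. This mapping is admissible, since no locally Lipschitz perturbation of $f$ has a local minimum on $\ker e^*$. It is $(\gamma,\Phi)$-monotone by (11). Yet (4) fails at $(x,x^*)=(0,0)$, whatever the constant.

REMARK 5.2 The upper bound on $f$ cannot be omitted from Theorem 5.1, even for real-valued functions. On $\mathbb R$, take $f(x)=-\log|x|$ for $x\ne0$ and $f(0)=0$, with its Fréchet subdifferential. If $x\ne u$ do not lie on the same open half-line, then $M=\max(|x^*|,|u^*|)\ge1/|x-u|$. Thus
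$$(x^*-u^*)(u-x)\le2M|x-u|\le2M^\gamma|x-u|^\gamma,$$
and (1) holds with $\Phi(t)=2(1+t)^\gamma$.

Nor is the conclusion global in general. For $1<\gamma\le2$, the function $-\exp$ satisfies (1) with $\Phi(t)=1+t$, but it is not γ-paraconvex on $\mathbb R$.

Theorem 5.1 and Proposition 5.1 together determine the allowed growth.

COROLLARY 5.1 *Let $X\ne\{0\}$ be a Banach space, let $\gamma>1$, and let $\Phi:[0,\infty)\to(0,\infty)$ be nondecreasing. The following are equivalent:*

*i) $\displaystyle\int_1^\infty(t/\Phi(t))^{1/(\gamma-1)}\,dt=\infty$;*

*ii) every locally bounded lsc function on $X$ with a $(\gamma,\Phi)$-monotone admissible subdifferential is locally Lipschitz;*

*iii) every such function is locally γ-paraconvex;*

*iv) every uniformly continuous $f:X\to\mathbb R$ for which $\partial_cf$ is $(\gamma,\Phi)$-monotone is γ-paraconvex on all of $X$.*

**Proof.** By Theorem 5.1, i) implies ii) and iii). If $f$ is uniformly continuous, then (6) holds with $O=X$, $H=1$ and a radius $R$ independent of $a$. Under i), Theorem 4.1 then bounds $\partial_cf$ on all of $X$, and Corollary 3.1 gives iv). If i) fails, the function of Proposition 5.1 violates each of ii), iii) and iv). ■

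## References

CORREA, R., JOFRÉ, A. and THIBAULT, L. (1994) Subdifferential monotonicity as characterization of convex functions. *Numer. Funct. Anal. Optim.*, **15**, 531-535.

DANIILIDIS, A., JULES, F. and LASSONDE, M. (2009) Subdifferential characterization of approximate convexity: the lower semicontinuous case. *Math. Program.*, **116**, 115-127.

DEGIOVANNI, M., MARINO, A. and TOSQUES, M. (1985) Evolution equations with lack of convexity. *Nonlinear Anal.*, **9**, 1401-1443.

EKELAND, I. (1974) On the variational principle. *J. Math. Anal. Appl.*, **47**, 324-353.

IOFFE, A.D. (2012) On the theory of subdifferentials. *Adv. Nonlinear Anal.*, **1**, 47-120.

IVANOV, M. and ZLATEVA, N. (2004) Subdifferential characterization of primal lower-nice functions on smooth Banach spaces. *C. R. Acad. Bulgare Sci.*, **57**.

IVANOV, M. and ZLATEVA, N. (2019) Barrier functions in the subdifferential theory. arXiv:1904.00174.

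JOURANI, A. (1996) Subdifferentiability and subdifferential monotonicity of γ-paraconvex functions. *Control Cybernet.*, **25**, No. 4.

JULES, F. and LASSONDE, M. (2014) Subdifferential test for optimality. *J. Global Optim.*, **59**, 101-106.

KECIS, I. and THIBAULT, L. (2015) Subdifferential characterization of $s$-lower regular function. *Appl. Anal.*, **94**, 85-98.

LEVY, A.B., POLIQUIN, R.A. and THIBAULT, L. (1995) Partial extensions of Attouch's theorem with applications to proto-derivatives of subgradient mappings. *Trans. Amer. Math. Soc.*, **347**, 1269-1294.

NAGUMO, M. (1937) Über die Differentialgleichung $y''=f(x,y,y')$. *Proc. Phys.-Math. Soc. Japan*, **19**, 861-866.

NGAI, H.V. and PENOT, J.-P. (2008) Paraconvex functions and paraconvex sets. *Studia Math.*, **184**, 1-29.

POLIQUIN, R.A. (1991) Integration of subdifferentials of nonconvex functions. *Nonlinear Anal.*, **17**, 385-398.

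ROLEWICZ, S. (1979) On γ-paraconvex multifunctions. *Math. Japonica*, **24**, 293-300.

THIBAULT, L. (2023) *Unilateral Variational Analysis in Banach Spaces*. World Scientific.
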